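\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ox}{\overline{x}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Scaling constants of traveling salesman cones via polynomials in one variable.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $C$ be the cone spanned by the hamiltonian cycles of a complete graph or of a complete bipartite graph. The main theorem of Romero and Velasco bounds the distance from $C$ to each of its Barvinok--Veomett--Lasserre semidefinite approximations. We give a short, self-contained proof of this theorem with the same constants. Symmetry reduces the problem to a single random variable, the number of edges which a random cycle shares with a fixed matching. The only enumeration needed is that of the cycles through a matching. The argument also closes a gap in the original proof.
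\end{abstract}

\maketitle

\section{Introduction}
Linear optimization over the traveling salesman polytope is NP-hard, so it is useful to know how closely this polytope can be approximated by tractable convex sets. A construction of Barvinok and Veomett~\cite{BV,V}, found independently by Lasserre~\cite{L1}, gives a hierarchy of semidefinite approximations from the inside. The quality of each one is measured by the dilation needed for it to cover the polytope. Veomett~\cite{V} showed that on $n$ cities a dilation by $n/k+O(1/n)$ suffices at level $k\leq n/2$. The main result of Romero and Velasco~\cite[Theorem 1.5]{RV} sharpens her bound and extends it to complete bipartite graphs. The purpose of this article is to give a simpler proof of that theorem.

We first fix notation. Throughout, $G$ is either $K_n$ with $n\geq 4$ or $K_{n,n}$ with $n\geq 3$. (For smaller $n$ there is at most one hamiltonian cycle and the constants below are undefined.) Let $X$ be the set of hamiltonian cycles of $G$, viewed as sets of edges, with the uniform probability measure $\mu$. Write $\phi(u)=(x_e(u))_{e\in E(G)}$ for the incidence vector of $u\in X$, and $V$ for the span of $\phi(X)$. Let $g\in V^*$ be the sum of the coordinates divided by the number of vertices, so that $g\circ\phi=1$. All coordinates of $\ox:=\int_X\phi\,d\mu$ have the same value $\omega$, which is $\frac{2}{n-1}$ for $K_n$ and $\frac2n$ for $K_{n,n}$.

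Let $\FF_k$ be the space of functions on $X$ given by forms of degree $k$ in the $x_e$. Since $g\circ\phi=1$, it contains every polynomial of degree at most $k$ in the $x_e$.

\begin{definition}
Among the $\ell\in V^*$ with $\ell(\ox)=1$, let $B^\vee$ consist of those which are nonnegative on $\phi(X)$, and let $B^\vee(\FF_k)$ consist of those with $\int_X(\ell\circ\phi)h^2d\mu\geq 0$ for all $h\in\FF_k$. The scaling constant $\alpha(\FF_k)$ is the infimum of the $\alpha>0$ such that
\[ g+\tfrac1\alpha(\ell-g)\in B^\vee\quad\text{for every }\ell\in B^\vee(\FF_k).\]
\end{definition}

Let $r$ be the size of a maximum matching of $G$, so $r=\lfloor n/2\rfloor$ for $K_n$ and $r=n$ for $K_{n,n}$. For a maximum matching $\Gamma$ put $t_\Gamma:=\sum_{e\in\Gamma}x_e$. Let $\MM(u)$ be the set of maximum matchings contained in the cycle $u$. It has $n$ elements if $G=K_n$ with $n$ odd, and two otherwise.

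\begin{definition}\label{Def: constants}
Fix $u\in X$ and $1\leq i\leq r$. For an edge $e$ consider the number
\[ |X|\int_X x_e\sum_{\Gamma\in\MM(u)}\binom{t_\Gamma}{i}\,d\mu .\]
By Lemma~\ref{Lem: symmetry} below it takes one value for $e\in u$ and one value for $e\notin u$. These are called $\alpha_i$ and $\beta_i$ if $G=K_n$, and $\gamma_i$ and $\eta_i$ if $G=K_{n,n}$.
\end{definition}

These are the constants written out in~\cite[(3.4), (3.8), (3.9)]{RV}. With $a\wedge b:=\min(a,b)$, the theorem reads as follows.

\begin{theorem}[Romero and Velasco]\label{Thm: main}
The scaling constants satisfy the following bounds.
\begin{enumerate}
\item For $G=K_n$ and $1\leq k\leq\lfloor n/2\rfloor$,
\[
\alpha(\FF_k)\leq 1+\frac{n-1}{2}\,
\frac{\sum_{i=k}^{\lfloor n/2\rfloor\wedge 2k}\binom ik\beta_i}{\sum_{i=k}^{\lfloor n/2\rfloor\wedge 2k}\binom ik(\alpha_i-\beta_i)}
\leq\frac nk+\frac{10}{n}.
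\]
\item For $G=K_{n,n}$ and $1\leq k\leq n$,
\[
\alpha(\FF_k)\leq 1+\frac n2\,
\frac{\sum_{i=k}^{n\wedge 2k}\binom ik\eta_i}{\sum_{i=k}^{n\wedge 2k}\binom ik(\gamma_i-\eta_i)}
\leq\frac{2n}{k}+\frac{2(k+1)}{k(2n-k-3)},
\]
where the last expression is read as $+\infty$ when $n=k=3$.
\end{enumerate}
\end{theorem}

The proofs in~\cite{V,RV} evaluate the sums in Definition~\ref{Def: constants} directly. They count the cycles through an arbitrary system of paths, list the ways in which an edge can meet a submatching of $u$, and simplify the resulting sums of binomial coefficients. This is done separately for even $n$, for odd $n$ and for $K_{n,n}$. We replace these computations by one symmetry argument, which applies to every polynomial in $t_\Gamma$ at once.

\begin{definition}
Any two maximum matchings differ by an automorphism of $G$, so the distribution of $t_\Gamma$ does not depend on $\Gamma$. For $p\in\RR[t]$ put $\av{p}:=\int_Xp(t_\Gamma)d\mu$. If $\av p>0$ put
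\[
M(p):=\frac{\av{tp}}{\av p},\qquad
\theta(p):=\frac{M(p)-\av t}{\kappa},\qquad\text{where }
\kappa:=\begin{cases} n\,\frac{2r-2}{2r-1}&\text{for }K_n,\\ 2(n-1)&\text{for }K_{n,n}.\end{cases}
\]
\end{definition}

Our main tool is the following bound, proven in Section~\ref{Sec: reduction}.

\begin{theorem}\label{Thm: one}
If $q\in\RR[t]$ has degree at most $k$, $\av{q^2}>0$ and $\theta(q^2)>0$, then
\[\alpha(\FF_k)\leq 1/\theta(q^2).\]
\end{theorem}

In Section~\ref{Sec: applications} we compute the factorial moments of $t_\Gamma$, choose $q$ and deduce Theorem~\ref{Thm: main}. The step in which $q$ is chosen, Lemma~\ref{Lem: square}, takes the place of an identity used in~\cite{RV} which is false for $k\geq2$ (see Remark~\ref{Rem: gap}).

\begin{remark}
The matchings $\MM(u)$, and the idea of testing $\ell$ against a sum of squares whose edge integrals take only two values, are due to Veomett~\cite[Section 4]{V}. The use of the square of $\binom{t_\Gamma}{k}$ is due to Romero and Velasco. Densities which are polynomials in a single function were used in polynomial optimization by Lasserre~\cite{L2}, and on the boolean cube by Slot and Laurent~\cite{SL}. No result of these papers is assumed below.
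\end{remark}

\section{Reduction to one variable.}\label{Sec: reduction}
In this section we show that a density built from a polynomial $p$ moves the barycenter $\ox$ along the line through a prescribed cycle, and that $\theta(p)$ is the fraction of the distance covered.

\begin{lemma}\label{Lem: symmetry}
Let $u\in X$, let $\av p>0$ and let $s$ be the average of $p(t_\Gamma)/\av p$ over $\Gamma\in\MM(u)$. Then
\[\int_X s\,\phi\,d\mu=\ox+\theta(p)\bigl(\phi(u)-\ox\bigr).\]
\end{lemma}
\begin{proof}
We may assume $\av p=1$. The vector
\[y_\Gamma:=\int_Xp(t_\Gamma)(\phi-\ox)\,d\mu\in\RR^{E(G)}\]
sums to zero over the edges at any vertex, and it is invariant under the automorphisms of $G$ which preserve $\Gamma$. These have at most three orbits on edges: $\Gamma$ itself, the edges at the vertex missed by $\Gamma$ if there is one, and the remaining edges. Let $\epsilon$ be the value of $y_\Gamma$ on the first orbit. The vertex sums force the value $0$ on the second orbit and $-\epsilon/d$ on the third, where $d=2r-2$ for $K_n$ and $d=n-1$ for $K_{n,n}$. Summing over the edges of $\Gamma$ gives $r\epsilon=M(p)-\av t$.

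Let $y$ be the average of the $y_\Gamma$ over $\MM(u)$. An edge outside $u$ lies in no $\Gamma\in\MM(u)$. It lies in the third orbit for a fraction $\tau$ of them, where $\tau=\frac{n-2}{n}$ for $K_n$ with $n$ odd and $\tau=1$ otherwise. In every case $\kappa=rd\omega/\tau$, so the value of $y$ on such an edge is $-\tau\epsilon/d=-\omega\theta(p)$. Thus $y-\theta(p)(\phi(u)-\ox)$ vanishes outside $u$. It is constant on $u$, because the rotations of $u$ are automorphisms of $G$. Its vertex sums vanish, so it is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm: one}]
Let $\ell\in B^\vee(\FF_k)$ and $u\in X$. For $p=q^2$ the function $s$ of Lemma~\ref{Lem: symmetry} is a sum of squares of elements of $\FF_k$. Hence
\[0\leq\int_X(\ell\circ\phi)\,s\,d\mu=1+\theta(q^2)\bigl(\ell(\phi(u))-1\bigr).\]
Since $u$ is arbitrary, this says that $g+\theta(q^2)(\ell-g)\in B^\vee$.
\end{proof}

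\section{Applications}\label{Sec: applications}
We now apply Theorem~\ref{Thm: one} to obtain the bounds of Theorem~\ref{Thm: main}.

\subsection{Factorial moments.}
Let $(t)_i:=t(t-1)\cdots(t-i+1)$. The largest value of $t_\Gamma$ is $r$, so $\av{(t)_i}$ is positive for $i\leq r$ and zero for $i>r$. For $0\leq i\leq r$ put
\[\lambda_i:=\frac{\av{(t)_{i+1}}}{\av{(t)_i}},\qquad m_i:=M\bigl((t)_i\bigr)=i+\lambda_i.\]
In particular $m_0=\av t$ and $\lambda_r=0$.

We will use Chebyshev's inequality in the following form. Let $p$ and $h$ be functions on $\{0,\dots,r\}$ with $p\geq 0$ and $\av p,\av{ph}>0$. Then
\begin{equation}\label{Eq: Cheb}
M(ph)\geq M(p)\quad\text{if $h$ is nondecreasing on the set where $p>0$.}
\end{equation}
To see this, average $p(t)p(t')(t-t')(h(t)-h(t'))\geq0$ over two independent copies $t,t'$ of $t_\Gamma$.

\begin{lemma}\label{Lem: moments}
The following statements hold.
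\begin{enumerate}
\item For $K_n$ we have $\lambda_i=\frac{2(r-i)}{n-1-i}$ for $0\leq i\leq r$. In particular $\lambda_i\leq1$ for $i\geq 1$.
\item For $K_{n,n}$ we have $\lambda_i=2-\frac{2i}{2n-1-i}\leq 2$ for $0\leq i<n$.
\item The sequence $m_0,\dots,m_r$ is nondecreasing, and $m_0,\dots,m_{r-1}$ is concave.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N_i$ be the number of oriented hamiltonian cycles through a given matching with $i$ edges. Then $\av{(t)_i}=(r)_iN_i/N_0$, so $\lambda_i=(r-i)N_{i+1}/N_i$ for $i<r$. The two counts below are the simplest cases of those in~\cite[Lemma 4.2]{V} and~\cite[Lemma 3.5]{RV}.

$(1)$ Orient the $i$ edges, and order them cyclically together with the other $n-2i$ vertices. This gives $N_i=2^i(n-i-1)!$.

$(2)$ For $i<n$, arrange the $2n-2i$ unmatched vertices in an alternating cyclic order, in $(n-i)!(n-i-1)!$ ways. Then insert the $i$ edges into the gaps one at a time. Each orientation is forced, and each insertion adds one gap. Hence
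\[N_i=\frac{2\,(n-i)!^2\,(2n-i-1)!}{(2n-2i)!}.\]
This formula also gives the correct value $2(n-1)!$ for $i=n$.

$(3)$ Monotonicity is~\eqref{Eq: Cheb} with $p=(t)_i$ and $h=t-i$. Concavity holds because both formulas for $\lambda_i$ have the form $A-B/(C-i)$ with $B>0$ and $C>i$.
\end{proof}

\subsection{The choice of the square.}
Fix $1\leq k\leq r$. The weights in Theorem~\ref{Thm: main} correspond to the polynomial
\[f:=k!\sum_{i=k}^{2k}\binom ik\binom ti=\sum_{j=0}^k\frac{(t)_{k+j}}{j!}=(t)_k\sum_{j=0}^k\binom{t-k}{j}.\]
It is not a square when $k\geq 2$, so we show that some square does at least as well. The natural candidate is $(t)_k^2$. Vandermonde's identity $\binom tk=\sum_j\binom kj\binom{t-k}{j}$ gives
\begin{equation}\label{Eq: square}
\frac{(t)_k^2}{k!}=\sum_{j=0}^k\binom kj\frac{(t)_{k+j}}{j!}.
\end{equation}

\begin{lemma}\label{Lem: square}
There is a polynomial $q$ of degree $k$ with $\av{q^2}>0$ and $M(q^2)\geq M(f)$.
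\end{lemma}
\begin{proof}
If $k=1$ then $f=t^2$. If $r\leq2k$ then $f=2^{t-k}(t)_k$ on $\{0,\dots,r\}$. Since $2^{k-t}(t)_k$ is nondecreasing on $\{k,\dots,2k\}$, inequality~\eqref{Eq: Cheb} shows that $q=(t)_k$ works.

Assume now that $k\geq2$ and $r>2k$, so that $m_0,\dots,m_{2k}$ is nondecreasing and concave. The number $\rho:=M(f)$ is the mean of $m_k,\dots,m_{2k}$ with weights $w_j:=\av{(t)_{k+j}}/j!$. Put $a=1$ for $K_n$ and $a=2$ for $K_{n,n}$. Lemma~\ref{Lem: moments} gives $jw_j\leq aw_{j-1}$, so the weighted mean of $j$ is at most $a$. By Jensen's inequality,
\[\rho\leq m_{k+a}.\]
Let $z_j:=w_j(m_{k+j}-\rho)$, so that $z_0+\dots+z_k=0$. By~\eqref{Eq: square}, $q=(t)_k$ works if $Z:=\sum_j\binom kjz_j$ is nonnegative. If $\rho\leq m_{k+1}$ then $z_j\geq0$ for $j\geq1$, and $Z=\sum_{j\geq1}\bigl(\binom kj-1\bigr)z_j\geq0$. This finishes the proof for $K_n$.

It remains to treat $K_{n,n}$ when $m_{k+1}<\rho\leq m_{k+2}$. Here $z_j\geq0$ for $j\geq2$. If $k\geq4$, concavity gives
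\[\rho-m_k\geq2(\rho-m_{k+1})\qquad\text{and}\qquad m_{2k}-\rho\leq2(m_{2k-1}-\rho),\]
the first because $\rho\leq m_{k+2}$ and the second because $\rho\leq m_{2k-2}$. As $w_1\leq2w_0$ and $w_k\leq w_{k-1}/2$, we get $z_0\leq z_1$ and $z_k\leq z_{k-1}$. Hence $2(z_0+z_k)\leq z_0+z_1+z_{k-1}+z_k\leq0$, and
\[Z=\sum_j\left(\binom kj-k\right)z_j\geq(1-k)(z_0+z_k)\geq0.\]

For $k=2,3$ we use the squares in the identities
\begin{align*}
2f&=\bigl(t(t-2)\bigr)^2+\bigl(3(t)_2-t\bigr)&&(k=2),\\
6f&=\bigl(t(t-2)(t-4)\bigr)^2+9\bigl((t)_2-t\bigr)+9(t)_4&&(k=3).
\end{align*}
Neither square vanishes at $t=r$, so $\av{q^2}>0$. The linear functional $\Lambda(p):=\av{(t-\rho)p}$ vanishes on $f$, and we need $\Lambda(q^2)\geq0$. For $k=3$ we have $\Lambda((t)_4)<0$, since $m_4<\rho$. So it suffices to show that
\[\Lambda\bigl(c(t)_2-t\bigr)=\av t\bigl[(m_2-m_1)-(c\lambda_1-1)(\rho-m_2)\bigr]\leq0,\]
where $c=3$ for $k=2$ and $c=1$ for $k=3$. By concavity $0\leq m_2-m_1\leq m_1-m_0=\lambda_1-1$, so this holds as soon as $\rho-m_2\geq1/c$. Finally $\rho>m_{k+1}$, $n>2k$, and Lemma~\ref{Lem: moments} gives
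\[m_3-m_2\geq1-\tfrac{2}{n-2}\geq\tfrac13\quad(n\geq5),\qquad m_4-m_2\geq2-\tfrac{8}{2n-5}\geq1\quad(n\geq7).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm: main}]
Put $\theta_k:=(m_k-m_0)/\kappa$. We first check that $\theta_k>0$ and that $1/\theta_k$ is at most the last expression in each part of the theorem.

For $K_n$, Lemma~\ref{Lem: moments} gives $\theta_k=\frac kn\bigl(1-\frac{k-1}{D}\bigr)$ with $D:=(2r-2)(n-1-k)$, for either parity of $n$. Since $k\leq r$, we have $D-k+1\geq(r-1)(2n-2r-3)>0$ and $\frac{k-1}{k}\leq\frac{r-1}{r}$. Thus $\theta_k>0$ and
\[\frac1{\theta_k}-\frac nk=\frac{n(k-1)}{k(D-k+1)}\leq\frac{n}{r(2n-2r-3)}\leq\frac{2}{n-3}\leq\frac{10}{n}.\]
For $K_{n,n}$ and $k<n$ the same lemma gives $\theta_k=\frac{k(2n-k-3)}{2(n-1)(2n-k-1)}>0$, whose reciprocal is $\frac{2n}{k}+\frac{2(k+1)}{k(2n-k-3)}$. For $k=n$ this expression for $\theta_k$ is nonnegative, and the true value is strictly larger, because $\lambda_n=0>2-\frac{2n}{n-1}$.

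Now $M(f)$ is a weighted mean of numbers $m_i$ with $i\geq k$, so $\theta(f)\geq\theta_k$. With $q$ as in Lemma~\ref{Lem: square}, Theorem~\ref{Thm: one} yields
\[\alpha(\FF_k)\leq\frac1{\theta(q^2)}\leq\frac1{\theta(f)}\leq\frac1{\theta_k}.\]
It remains to recognize $1/\theta(f)$ as the middle expression. Apply Lemma~\ref{Lem: symmetry} to $f$ and read off one coordinate outside $u$ and one in $u$. For $K_n$ this gives
\[\sum_{i=k}^{r\wedge2k}\binom ik\beta_i=S\omega\bigl(1-\theta(f)\bigr),\qquad\sum_{i=k}^{r\wedge2k}\binom ik(\alpha_i-\beta_i)=S\theta(f),\]
where $S:=|X|\,|\MM(u)|\,\av f/k!>0$. For $K_{n,n}$ the same holds with $\gamma_i,\eta_i$ in place of $\alpha_i,\beta_i$. In both cases the middle expression equals $1+\frac1\omega\cdot\frac{\omega(1-\theta(f))}{\theta(f)}=\frac{1}{\theta(f)}$.
\end{proof}

\begin{remark}\label{Rem: gap}
In~\cite[Theorem 3.7 and Remark 3.10]{RV} the first inequalities of Theorem~\ref{Thm: main} are derived from an identity which in our notation reads $\binom tk^2=\sum_{i=k}^{2k}\binom ik\binom ti$. It omits the factors $\binom kj$ of~\eqref{Eq: square}: for $k=2$ and $t=3$ its two sides are $9$ and $6$. The omission matters. For $K_{n,n}$ with $k=2$ and $n\to\infty$ we have $\lambda_i\to2$, so $M((t)_2^2)\to\frac{36}{7}$ while $M(f)\to\frac{26}{5}$. There the square used in~\cite{RV} gives a weaker bound than the stated one.

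If the factors are restored, so that each weight $\binom ik$ in Theorem~\ref{Thm: main} becomes $\binom ik\binom{k}{i-k}$, then the proof above applies with $(t)_k^2/k!$ in place of $f$ and Lemma~\ref{Lem: square} is not needed. That lemma serves only to obtain the theorem exactly as it was stated.
\end{remark}

\begin{remark}
Other choices of $q$ in Theorem~\ref{Thm: one} can improve on Theorem~\ref{Thm: main}. Take $k=1$ and let $n\to\infty$. For $K_n$ the choice $q=t-\frac{3-\sqrt5}{2}$ gives $M(q^2)\to\frac{3+\sqrt5}{2}$, and hence $\alpha(\FF_1)\leq\bigl(\frac{\sqrt5-1}{2}+o(1)\bigr)n$. For $K_{n,n}$ the choice $q=t-1$ gives $M(q^2)\to4$, and hence $\alpha(\FF_1)\leq(1+o(1))n$. The corresponding leading constants in Theorem~\ref{Thm: main} are $\frac23$ and $\frac65$.
\end{remark}

\end{document}
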